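\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Dev}{Dev}
\newcommand{\pdet}{\det\nolimits_+}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\bf Two-Step Inference in Multilayered Sample Selection Models with an Unrestricted First-Stage Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multilayered selection models can be estimated by fitting the choice probabilities with penalized splines and entering them in a series regression for the outcome. \citet{kim2026} proves that this estimator is $\sqrt n$-normal under restricted maximum likelihood (REML) smoothing, provided the first stage has fewer than about $\sqrt n$ basis functions. I show that no upper bound on the basis size is needed when the Laplace REML criterion is optimized and the order of the penalty exceeds half the order of the interactions. The key step is an oracle inequality for Laplace REML in multinomial logit and probit models with several smoothing parameters. It implies that the first stage adapts to unknown smoothness up to the order of the penalty, and it permits selection indices with fewer than two derivatives. For small bases, I remove the earlier compactness assumption on the fitted indices. I also show that the asymptotic linear expansion can fail when the true index has no curvature in a penalized direction, and that a cap on the smoothing parameters restores it.
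\end{abstract}

\section{Introduction}

Since \citet{heckman1979}, the usual remedy for sample selection has been to estimate the selection probability and then enter a function of it in the outcome regression. \citet{kim2026} carries this approach to multilayered selection, in which individuals choose whether to participate and also sort into categories. Nonlinearity of the choice probabilities takes the place of an exclusion restriction, so the first stage has to be flexible. It is fitted by penalized tensor splines whose smoothing parameters are chosen by restricted maximum likelihood (REML). Theorem~1 of that paper gives $\sqrt n$-normality of the outcome coefficients and a consistent analytic variance estimator.

That theorem leaves much of the smoothing to the researcher. The number $q_n$ of first-stage basis functions must satisfy $q_n^2\log q_n/n\to0$, and the error bounds deteriorate as $q_n$ grows. REML is shown not to oversmooth, but the protection against overfitting comes from the limit on the knots. The theorem also assumes that the selection indices have more than two derivatives and are curved in every penalized direction. For Laplace REML, it assumes that the fitted indices stay in a compact set.

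This paper obtains the same conclusions, for the same estimator and standard errors, with no upper bound on $q_n$. The basis may have more elements than there are observations. Suppose the smoothing parameters optimize the Laplace REML criterion, derivatives of order $r$ are penalized, and each smooth component has at most $d<2r$ arguments. Then the role of $q_n$ passes to an oracle complexity that the researcher does not need to know. For indices of smoothness $s$, the first stage converges at the minimax rate $n^{-s/(2s+d)}$ over a range of $s\leq r$. With cubic splines and two-way or three-way interactions, the required smoothness falls from $s>2$ to $s>\sqrt d$, when the function that transmits first-stage error to the coefficients is as smooth as the indices.

Two further results concern the other assumptions. In the range $q_n^2\log q_n/n\to0$, the conclusions hold at every stationary point of Laplace REML without the compactness assumption. The curvature assumption cannot simply be deleted: I give a model in which the asymptotic linear expansion fails without it. It can, however, be replaced by a cap on the smoothing parameters, which the researcher controls.

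The main difficulty is to show that REML itself rejects rough fits. At the smallest admissible penalty the effective degrees of freedom are of order $n^{d/(2r)}$, which is $n^{3/4}$ for cubic splines in three variables. The usual quadratic approximation to the likelihood is not available there. Moreover, the Laplace criterion charges for complexity through a Hessian that depends on the fit and shrinks when fitted probabilities approach zero or one. I bound the likelihood gain from overfitting by convex duality, with the exact leading constant, and show that the determinant term exceeds this gain by a fixed proportion. The argument does not require the Laplace approximation to be close to a marginal likelihood.

The paper belongs to the literature on semiparametric selection corrections \citep{ahn1993,das2003} and generated regressors \citep{hahn2013,mammen2016}. For binary selection without exclusions, \citet{kimlee2025} develop sieve estimators and an efficiency bound. \citet{pan2024} accommodate a machine-learned first stage by moving to a cross-fitted orthogonal moment and assuming a first-stage rate. Here the estimator is the plug-in one and the rate is derived. I take from \citet{kim2026} the analysis of the second stage, the trace bounds for the REML equations, and the observation that curvature of the truth bounds the selected penalty. The first-stage influence has the form given by \citet{newey1994}.

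For smoothing parameter selection, the closest results concern exact marginal likelihoods. They cover Gaussian models \citep{wahba1985,krivobokova2013,szabo2013,serra2017} and, under testing conditions, general models with proper priors \citep{rousseau2017}. Comparing the criterion at its optimum with its value at an oracle is a standard device in that work. For non-Gaussian splines, \citet{kauermann2009} and \citet{wood2016} justify the Laplace approximation when the basis grows slowly; the latter require $q_n=O(n^\alpha)$ with $\alpha<1/3$. \citet{claeskens2009} allow many knots but take the penalty as given. I am not aware of an earlier rate for Laplace REML with an unrestricted basis.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:est} describes the estimator and states the results, and Section~\ref{sec:concl} concludes. The Appendix contains the proofs.

\section{The Multilayered Selection Model}\label{sec:model}

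Individual $i$ has covariates $X_i$ and chooses $D_i\in\{0,1,\ldots,K\}$, where zero denotes non-participation. If $D_i=k\geq1$, the outcome $Y_i=\alpha_k+X_i'\beta_k+V_{ik}$ is observed. Fix such a category, drop its subscript, and put $T_i=\mathbf1\{D_i=k\}$. The models of \citet[Section~2]{kim2026} imply
\begin{equation}\label{eq:mean}
 E[Y_i\mid X_i=x,D_i=k]=x'\beta_0+\mu_0(g_0(x)),
\end{equation}
where the correction function $\mu_0$ is unknown and the control $g_0(x)$ is a known transformation of the choice probabilities. Under vertical sorting the control consists of the cumulative probabilities that bracket category $k$. Under horizontal sorting it is the vector of choice probabilities or a summary of it. Only \eqref{eq:mean} is used below.

The probabilities are parametrized by a vector of indices $\eta_0(x)$, so that $g_0(x)=g(\eta_0(x))$ for a known map $g$ with Jacobian $\dot g$. The log likelihood $\mathcal L(D,\eta)$ is multinomial logit or binary probit.\footnote{When several equations are fitted separately, as for the thresholds of the nonparametric ordered model, the assumptions and the expansion \eqref{eq:drift} apply to each equation on the sample used to fit it. The resulting influences are added within observations.} Write $\xi(D,\eta)=\partial_\eta\mathcal L$ for the score, $W(D,\eta)=-\partial_\eta^2\mathcal L$ for the observed information, and $I_0(x)=E[W(D_i,\eta_0(x))\mid X_i=x]$.

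\section{Estimation and Inference}\label{sec:est}

Throughout, $|\cdot|$ is the Euclidean or operator norm, $\|\cdot\|_p$ is the population $L^p$ norm, $P_n$ is the sample average, and $\|f\|_n^2=P_n|f|^2$.

\subsection{Two-step sieve estimation}

Let $X=(C,Z)$, with $C$ in a unit cube and $Z$ taking finitely many values. The indices lie in the space $\mathcal F$ of functions
\[
 f(c,z)=f_0(c,z)+\sum_u f_u(c_{A_u})\,e_u(z).
\]
Here $f_0$ belongs to a fixed finite-dimensional space of bounded functions and is not penalized. There are finitely many smooth components $f_u\in L^2$. Each depends on a set $A_u$ of at most $d$ continuous covariates, and the fixed vector $e_u(z)$ assigns it to an equation and to discrete cells. A component may be centered, in any of its arguments, against a fixed bounded density. Full tensor models and additive models with interactions have this form.

The sieve $\{\Psi_n(x)'a:a\in\mathbb R^{q_n}\}\subset\mathcal F$ restricts each $f_u$ to a tensor product of splines with $m_n$ predetermined quasi-uniform knots per axis. The penalty has order $r\geq2$ and the splines have fixed degree at least $r$. Natural cubic splines are allowed when $r=2$, the order used by \citet{kim2026}. Each of the $M$ \emph{directions} $j=(u,l)$, $l\in A_u$, has a penalty matrix $S_j$. For $\lambda\in[\lambda_{\min},\lambda_{\max}]^M$ and $S(\lambda)=\sum_j\lambda_jS_j$, let
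\[
 \hat a_\lambda=\argmin_a\Big\{-2\sum_i\mathcal L(D_i,\Psi_n(X_i)'a)+a'S(\lambda)a\Big\},
\]
and let $\hat N_\lambda=\sum_i\Psi_n(X_i)W(D_i,\Psi_n(X_i)'\hat a_\lambda)\Psi_n(X_i)'$. The Laplace REML criterion of \citet{wood2016}, multiplied by $-2$, is
\begin{equation}\label{eq:reml}
\begin{split}
 \mathcal C(\lambda)={}&-2\sum_i\mathcal L(D_i,\Psi_n(X_i)'\hat a_\lambda)+\hat a_\lambda'S(\lambda)\hat a_\lambda\\
 &+\log\det\{\hat N_\lambda+S(\lambda)\}-\log\pdet S(\lambda),
\end{split}
\end{equation}
where $\pdet$ is the product of the positive eigenvalues. Call $\hat\lambda$ \emph{stationary} if $\partial\mathcal C/\partial\lambda_j\leq0$ at $\hat\lambda$ whenever $\hat\lambda_j>\lambda_{\min}$. Every Karush--Kuhn--Tucker point is stationary. For fast REML (fREML), the definition is the same except that $\hat N_\lambda$ is the Fisher information at the fit and is held fixed in the differentiation. Given the selected $\hat\lambda$, write $\hat a=\hat a_{\hat\lambda}$, $\hat N=\hat N_{\hat\lambda}$, $\hat\eta=\Psi_n'\hat a$, and $\hat g_i=g(\hat\eta(X_i))$.

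The second stage regresses $Y_i$ on $X_i$ and $B_n(\hat g_i)$ among observations with $T_i=1$. The tensor B-spline basis $B_n$ has fixed degree at least three, $J_n\to\infty$ predetermined quasi-uniform knots per axis, and $\kappa_n$ elements. Denote the slope estimate by $\hat\beta$, the fitted spline by $\hat\mu$, and the residual by $\hat\varepsilon_i$. Let $\hat U_i$ be the residual of $X_i$ on $B_n(\hat g_i)$ in the same subsample. The analytic variance estimator of \citet{kim2026} is built from
\begin{align*}
 \hat h_i&=T_i\hat U_i\nabla\hat\mu(\hat g_i)'\dot g(\hat\eta(X_i)),&
 \hat\gamma&=\{\hat N+S(\hat\lambda)\}^{-1}\sum_i\Psi_n(X_i)\hat h_i',\\
 \hat Q&=P_nT_i\hat U_i\hat U_i',&
 \hat\psi_i&=T_i\hat U_i\hat\varepsilon_i-\hat\gamma'\Psi_n(X_i)\xi(D_i,\hat\eta(X_i)).
\end{align*}
It is the sample covariance matrix $\hat{\mathcal V}$ of $\hat Q^{-1}\hat\psi_i$. Either observed or Fisher information may be used in $\hat\gamma$.

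\subsection{Inference}

Put $g_i=g_0(X_i)$, $\Pi(\cdot)=E[X_i\mid g_i=\cdot\,,T_i=1]$, $U_i=X_i-\Pi(g_i)$, $Q=E[T_iU_iU_i']$, and $\varepsilon_i=Y_i-X_i'\beta_0-\mu_0(g_i)$.

\begin{assumption}[Sampling and rank]\label{a:samp}
The observations are i.i.d.\ and satisfy \eqref{eq:mean}, $E[\varepsilon_i^2\mid X_i,T_i=1]$ is bounded, and $Q\succ0$.
\end{assumption}

\begin{assumption}[First-stage model]\label{a:first}
(i) In each discrete cell, $C$ has a density bounded above and away from zero. The likelihood is correctly specified at a bounded $\eta_0\in\mathcal F$, and $g$ is $C^2$ near the closure of the range of $\eta_0$.
(ii) For $p=1,2$ and $f\in\mathcal F$, $\|f\|_p\asymp\|f_0\|_p+\sum_u\|f_u\|_p$.
(iii) The matrices $S_j$ commute. Uniformly in $n$ and in $f=\Psi_n'a$, $\|f\|_2\asymp|a|$ and $a'S_{(u,l)}a\asymp\int(\partial_l^rf_u)^2$.
\end{assumption}

Part (ii) holds under the usual analysis-of-variance normalization, since the components are then obtained from $f$ by integration. Part (iii) holds for the exact derivative penalties in tensor products of orthonormal spline bases.

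Call the direction $(u,l)$ \emph{flat} if the component $\eta_{0u}$ is a polynomial of degree less than $r$ in $c_l$, with coefficients that may depend on its other arguments. Otherwise call it \emph{curved}. With $\mathcal I=E[\Psi_nI_0\Psi_n']$, define
\[
 \nu(\lambda)=\tr[\{n\mathcal I+S(\lambda)\}^{-1}n\mathcal I],\qquad
 \Omega(\lambda)=\log\det\{n\mathcal I+S(\lambda)\}-\log\pdet S(\lambda).
\]
These are the population effective degrees of freedom and the population version of the determinant term in \eqref{eq:reml}. Let $a^*$ be a deterministic sequence of coefficients, and put $\omega_{pn}=\|\Psi_n'a^*-\eta_0\|_p$ for $p=2,\infty$.

\begin{assumption}[Smoothing]\label{a:smooth}
The bound $\lambda_{\min}>0$ is fixed, $\omega_{\infty n}\to0$, and one of the following holds with $R_n=o(\sqrt n)$.
\begin{enumerate}
\item[(A)] \emph{Any basis size.} $d<2r$, $\log\lambda_{\max}=O(\log n)$, and $\hat\lambda$ minimizes \eqref{eq:reml}. For some deterministic $\lambda^*\in[\lambda_{\min},\lambda_{\max}]^M$,
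\begin{equation}\label{eq:oracle}
 n\omega_{2n}^2+a^{*\prime}S(\lambda^*)a^*+\Omega(\lambda^*)+(\log n)^M\leq R_n.
\end{equation}
\item[(B)] \emph{Small basis.} $q_n^2\log n/n\to0$, $R_n=q_n+n\omega_{2n}^2$, and $\hat\lambda$ is any stationary point of Laplace REML or fREML. Each $a^{*\prime}S_ja^*$ is bounded, and is zero if $j$ is flat.
\end{enumerate}
\end{assumption}

The pair $(a^*,\lambda^*)$ appears only in the analysis and can be chosen to make $R_n$ as small as possible. Set
\[
 \rho_n=\sqrt{R_n/n},\qquad e_n=\min(q_n,R_n)^{1/2}\rho_n+\omega_{\infty n}.
\]
First-stage error reaches $\hat\beta$ through $h_i=T_iU_i\nabla\mu_0(g_i)'\dot g(\eta_0(X_i))$. Its representer is the matrix function $v^*$, with rows in $\mathcal F$, such that $E[h_if(X_i)]=E[v^*I_0f]$ for all $f\in\mathcal F$. For a deterministic sieve approximant $v_n=\gamma_n'\Psi_n$, put $\omega_{vn}=\|v_n-v^*\|_2$ and $\tau_n=1+\max_j|\gamma_n'S_j\gamma_n|^{1/2}$.

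\begin{assumption}[Representer]\label{a:rep}
The $v_n$ are uniformly bounded, and $\omega_{vn}$, $\sqrt n\,\tau_n\rho_n^2$, and $\sqrt n\,\omega_{vn}\rho_n$ tend to zero. If $v_n$ is the $I_0$-weighted projection of $v^*$ on the sieve, the last of these may be replaced by $\sqrt n\,\omega_{vn}\omega_{2n}$.
\end{assumption}

The final assumption is Assumption~5 of \citet{kim2026}, evaluated at the new rates $\rho_n$ and $e_n$.

\begin{assumption}[Second stage]\label{a:second}
Given $T_i=1$, the control $g_i$ is supported on a compact rectangle, where its density is bounded above and away from zero. Near this rectangle $\mu_0$ is $C^2$ and $\Pi$ is Lipschitz. The basis $B_n$ is built on the rectangle and continued polynomially beyond it. On the $J_n^{-1}$-neighborhood of the rectangle, $\Pi$ has uniform spline approximation error $O(J_n^{-s_X})$ with $s_X>0$, and some spline $\mu_n$ satisfies $|\mu_n-\mu_0|\leq\alpha_{0n}$, $|\nabla\mu_n-\nabla\mu_0|\leq\alpha_{1n}$, and $|\nabla^2\mu_n|\leq\alpha_{2n}$. With $\bar c_n=J_n^{-s_X}+\sqrt{\kappa_n/n}+J_n\rho_n$,
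\begin{gather*}
 \alpha_{1n}+\kappa_n\log n/n+J_n\{e_n+\sqrt{\kappa_n/n}+\rho_n+\alpha_{0n}\}\to0,\\
 \sqrt n\{\bar c_n\alpha_{0n}+\alpha_{1n}\rho_n+\alpha_{2n}\rho_n^2+\bar c_n\rho_n\}\to0.
\end{gather*}
\end{assumption}

\begin{theorem}[Two-stage inference with an unrestricted basis]\label{thm:main}
Suppose Assumptions~\ref{a:samp}--\ref{a:second} hold.
\begin{enumerate}
\item[(i)] The first stage satisfies
\[
 n\|\hat\eta-\eta_0\|_2^2+n\|\hat\eta-\eta_0\|_n^2+\hat a'S(\hat\lambda)\hat a+\nu(\hat\lambda)=O_p(R_n)
\]
and $\|\hat\eta-\eta_0\|_\infty=O_p(e_n)$. In every curved direction $\hat\lambda_j=O_p(R_n)$, and in case (B) $\hat\lambda_j=O_p(q_n)$. This part uses only random sampling and Assumptions~\ref{a:first}--\ref{a:smooth}.
\item[(ii)] Let $\chi_i=v^*(X_i)\xi(D_i,\eta_0(X_i))$ and $\mathcal P_n=n^{-1/2}\sum_{j\ \mathrm{flat}}\hat\lambda_j\gamma_n'S_j\hat a$. Then $\hat Q\to_pQ$ and
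\[
 \sqrt n(\hat\beta-\beta_0)=Q^{-1}\frac1{\sqrt n}\sum_i(T_iU_i\varepsilon_i-\chi_i)+\hat Q^{-1}\mathcal P_n+o_p(1).
\]
\item[(iii)] If no direction is flat, or if $\tau_n^2\rho_n^2\lambda_{\max}\to0$, then $\mathcal P_n=o_p(1)$,
\[
 \sqrt n(\hat\beta-\beta_0)\xrightarrow{d}N(0,\mathcal V),\qquad
 \mathcal V=Q^{-1}\{E[T_iU_iU_i'\varepsilon_i^2]+E[\chi_i\chi_i']\}Q^{-1},
\]
and $\hat{\mathcal V}\to_p\mathcal V$.
\end{enumerate}
\end{theorem}

For the likelihoods considered here, case (B) contains Theorem~1 of \citet{kim2026}. The conditions $q_n^2\log n/n\to0$ and $q_n^2\log q_n/n\to0$ are equivalent, and $\rho_n$ and $e_n$ reduce to the rates defined there. Assumption~4 of that paper excludes flat directions. By the proof of its Lemma~A.2, it also supplies an $a^*$ of bounded roughness and makes the projection $v_n$ bounded with $\tau_n=O(1)$. Compactness of the fitted indices is now a conclusion.

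Case (A) places no upper bound on $q_n$. Its proof uses the minimizing property only through $\mathcal C(\hat\lambda)\leq\mathcal C(\lambda^*)$. It therefore applies to any numerical solution that does at least as well as $\lambda^*$.

\subsection{Unknown smoothness and flat directions}

The next result verifies Assumptions~\ref{a:smooth}(A) and \ref{a:rep} from H\"older smoothness.

\begin{corollary}\label{cor:holder}
Suppose Assumptions~\ref{a:samp}--\ref{a:first} hold, the components of $\eta_0$ are $C^s$, and those of $v^*$ are $C^t$, where
\[
 r-d/2\leq s\leq r,\qquad 0<t\leq r,\qquad st>rd/2.
\]
Let $m_n$ be any sequence with $m_n\geq cn^{1/(2s+d)}$, $c>0$. Let $\hat\lambda$ minimize \eqref{eq:reml}, with $\lambda_{\min}$ fixed, $\lambda_{\max}\geq n^{d/(2r+d)}$, and $\log\lambda_{\max}=O(\log n)$. Then Theorem~\ref{thm:main}(i) holds with
\[
 \rho_n\asymp n^{-s/(2s+d)},\qquad e_n=O(\sqrt n\,\rho_n^2).
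\]
Suppose also that Assumption~\ref{a:second} holds at these rates, and that either no direction is flat or $\lambda_{\max}\asymp n^{d/(2r+d)}$. Then $\sqrt n(\hat\beta-\beta_0)\xrightarrow{d}N(0,\mathcal V)$ and $\hat{\mathcal V}\to_p\mathcal V$.
\end{corollary}

The rate $\rho_n$ is the minimax rate of \citet{stone1982}, with no logarithmic loss. Any $m_n\geq n^{1/(2r)}$ works for all admissible $s$, so the first stage needs no knowledge of $s$ or $t$. For $r=2$ and $d\in\{2,3\}$, the conditions on $s,t\leq2$ reduce to $st>d$. By comparison, \citet{kim2026} requires $s>2$, two square-integrable derivatives of $v^*$, and $m_n=o(n^{1/(2d)})$.

For example, take $s=t=r=2$ and at most two controls. If $d=2$ and $\mu_0,\Pi\in C^4$, the rate conditions of Assumption~\ref{a:second} hold for a cubic second stage with $J_n\asymp n^{1/10}$. If $d=3$ and $\mu_0,\Pi\in C^5$, they hold for a quartic second stage with $J_n\asymp n^{1/16}$.

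Flat directions arise whenever the fitted model contains an interaction that is absent or bilinear in the truth. The first multinomial simulation design of \citet{kim2026}, which has quadratic log odds, is an example. When $\tau_n=O(1)$, Theorem~\ref{thm:main}(iii) covers such models with the cap $\lambda_{\max}=\sqrt n$. Some restriction of this kind is needed.

\begin{prop}\label{prop:flat}
There is a binary logit model with one flat direction such that, with $\lambda_{\max}=n^2$ and $\hat\lambda$ minimizing \eqref{eq:reml}, Assumptions~\ref{a:samp}--\ref{a:second} hold in both cases (A) and (B), but $\mathcal P_n$ does not converge to zero in probability. In this model $\hat\beta$ is not asymptotically linear with influence $Q^{-1}(T_iU_i\varepsilon_i-\chi_i)$.
\end{prop}

The mechanism is the one studied by \citet{crainiceanu2004} in linear mixed models. With probability bounded away from zero, REML removes the nonlinear part of a flat component. The first-stage residuals are then no longer approximately orthogonal to $v^*$.

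\section{Conclusion}\label{sec:concl}

Laplace REML controls both the variance and the penalty bias of the first stage well enough for $\sqrt n$ inference on the outcome coefficients. The researcher needs only to supply enough knots and, if some directions may be flat, to cap the smoothing parameters. The results have three limits. For fREML and for arbitrary stationary points, I treat only small bases. The common-index ordered model with estimated cutpoints is not covered, because its information is unbounded as cutpoints merge. Finally, the support and smoothness conditions on the second stage are retained from \citet{kim2026}.

\appendix
\counterwithin{lemma}{section}
\counterwithin{prop}{section}

\section{Technical proofs}

Constants $c,C>0$ do not depend on $n$, $a$, $\lambda$, or the small number $\epsilon$ introduced below. Random inequalities hold on an event whose probability tends to one. The $O_p$ and $o_p$ terms may depend on $\epsilon$, but they are uniform in $a$ and in the penalty.

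Write $\Psi_i=\Psi_n(X_i)$ and $I_i=I_0(X_i)$, and let $\xi_i$ and $W_i$ be the score and observed information at $\eta_0(X_i)$. For both likelihoods, $W(D,\cdot)$ is positive definite, bounded, and Lipschitz. Hence $cI\preceq W_i\preceq CI$. Also $\xi_i$ is bounded, $E[\xi_i\mid X_i]=0$, and $E[\xi_i\xi_i'\mid X_i]=I_i$. Define
\begin{gather*}
 N_0=\sum_i\Psi_iW_i\Psi_i',\qquad N_X=\sum_i\Psi_iI_i\Psi_i',\qquad
 \Delta_i(a)=\Psi_i'a-\eta_0(X_i),\\
 \mathcal H(a)=\sum_i\min\{|\Delta_i(a)|^2,|\Delta_i(a)|\},\\
 \Dev(a)=2\sum_i\{\mathcal L(D_i,\eta_0(X_i))-\mathcal L(D_i,\Psi_i'a)\}.
\end{gather*}
With $\Delta_i^*=\Delta_i(a^*)$, Markov's inequality gives
\begin{equation}\label{eq:star}
 \sum_i|\Delta_i^*|^2=O_p(R_n),\qquad \sum_i\xi_i'\Delta_i^*=O_p(R_n^{1/2}),\qquad \Dev(a^*)=O_p(R_n).
\end{equation}

Several consequences of Assumption~\ref{a:first} are used repeatedly. The spline inverse inequality gives $\sup_x|\Psi_n(x)|^2\leq Cq_n$. The kernel of $S(\lambda)$ corresponds to a fixed finite-dimensional space of bounded functions, which is nontrivial because $r\geq2$. By Poincar\'e's inequality, the $L^2$ distance from $f_u$ to the functions that are polynomials of degree less than $r$ in $c_l$ is at most $C\|\partial_l^rf_u\|_2$. Thus the positive eigenvalues of each $S_j$, and of $S(\lambda)$, are at least $c$. Together with Assumption~\ref{a:first}(ii), the same inequality gives
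\begin{equation}\label{eq:curv}
 (a'S_ja)^{1/2}\geq c-C\|\Psi_n'a-\eta_0\|_1\qquad\text{for every curved }j.
\end{equation}

The proof of Theorem~\ref{thm:main} proceeds as follows. Lemma~\ref{l:spec} shows that the determinant term exceeds the effective degrees of freedom by a fixed proportion. Lemmas~\ref{l:score} and \ref{l:dev} bound the gain from overfitting. Propositions~\ref{p:A} and \ref{p:B} treat the two cases of Assumption~\ref{a:smooth}. Lemma~\ref{l:second} handles the second stage.

\subsection{The spectrum of the penalty}

\begin{lemma}\label{l:spec}
Let $d<2r$. There is $c_0>0$ such that, for large $n$ and all $\lambda$ with $\min_j\lambda_j\geq\lambda_{\min}$,
\begin{gather}
 (1+c_0)\nu(\lambda)\leq\Omega(\lambda)\leq C\log n+C\sum_u\prod_{l\in A_u}\{1+(n/\lambda_{ul})^{1/(2r)}\},\label{eq:gap}\\
 \sup_x\tr[\Psi_n(x)'\{n\mathcal I+S(\lambda)\}^{-1}\Psi_n(x)]\leq C\nu(\lambda)/n.\label{eq:lev}
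\end{gather}
\end{lemma}

\begin{proof}
Consider the eigenvalues of $\int(f^{(r)})^2$ relative to $\int f^2$ on one univariate spline space. The number of them in $[0,y]$ is of order $\min\{m_n,1+y^{1/(2r)}\}$, and the number in $(0,y]$ is at most $Cy^{1/(2r)}$. These familiar bounds follow from the min--max principle. For the upper bounds, apply Poincar\'e's inequality on $k$ equal subintervals. For the lower bound, apply the inverse inequality to splines on a submesh with about $k$ knots. Centering and natural boundary conditions remove at most three dimensions and leave a nontrivial kernel.

On a tensor product the eigenvalues add across axes. Let $F(y)$ count the eigenvalues of $S(\lambda)$ in $[0,y]$ and $F_+(y)$ those in $(0,y]$. Assumption~\ref{a:first} and the min--max principle give
\begin{align*}
 F(y)&\asymp\sum_u\prod_{l\in A_u}\min\{m_n,1+(y/\lambda_{ul})^{1/(2r)}\},\\
 F_+(y)&\leq C\sum_u\Big[\prod_{l\in A_u}\{1+(y/\lambda_{ul})^{1/(2r)}\}-1\Big].
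\end{align*}
In particular, $F(y)\leq C(y/n)^{d/(2r)}F(n)$ for $y\geq n$. Since $d<2r$,
\[
 \nu(\lambda)\asymp n\tr\{nI+S(\lambda)\}^{-1}=\int_0^\infty\frac{nF(y)}{(n+y)^2}\,dy\asymp F(n).
\]
Similarly, $\Omega(\lambda)\leq C\log n+C\int_0^\infty nF_+(y)\{y(n+y)\}^{-1}dy$. For $y\leq n$, $F_+(y)$ is at most $C(y/n)^{1/(2r)}$ times the sum in \eqref{eq:gap}. The integral over $y\geq n$ is at most $CF(n)$. This proves the upper bound in \eqref{eq:gap}.

For the lower bound, partition a matrix $N\succeq0$ according to the kernel and range of $S=S(\lambda)$, and suppose its kernel block $N_{00}$ is nonsingular. Let $\varkappa_k$ be the eigenvalues of the Schur complement of $N_{00}$ relative to $S$ on its range. Then
\begin{equation}\label{eq:schur}
\begin{split}
 \log\det(N+S)-\log\pdet S&=\log\det N_{00}+\sum_k\log(1+\varkappa_k),\\
 \tr\{(N+S)^{-1}N\}&=\dim\ker S+\sum_k\varkappa_k/(1+\varkappa_k).
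\end{split}
\end{equation}
For $N=n\mathcal I$, at least $F_+(n)$ of the $\varkappa_k$ exceed $c$, and $\log\det N_{00}\to\infty$. The function $\log(1+\varkappa)-\varkappa/(1+\varkappa)$ is positive and increasing on $(0,\infty)$. Hence $\Omega(\lambda)-\nu(\lambda)\geq cF(n)\geq c_0\nu(\lambda)$.

For $d<2r$, Sobolev's inequality on the unit cube reads $\|f\|_\infty^2\leq C\{\int f^2+\sum_l\int(\partial_l^rf)^2\}$ \citep[Chapter~III]{besov1978}. Rescale it to boxes with sides $1/L_l$, where $L_l=\lceil\min\{m_n,1+(n/\lambda_{ul})^{1/(2r)}\}\rceil$. This gives
\[
 \|f_u\|_\infty^2\leq C\prod_lL_l\,\Big\{\int f_u^2+\sum_lL_l^{-2r}\int(\partial_l^rf_u)^2\Big\}.
\]
If $L_l=m_n$, the $l$th term in the sum is at most $C\int f_u^2$ by the inverse inequality. Otherwise $L_l^{-2r}\leq\lambda_{ul}/n$. Summing over components yields $\|\Psi_n'a\|_\infty^2\leq Cn^{-1}F(n)\,a'\{nI+S(\lambda)\}a$, which is \eqref{eq:lev}.
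\end{proof}

\subsection{The gain from overfitting}

Maintain Assumptions~\ref{a:first} and \ref{a:smooth}. In case (A), put $S_\circ=\frac12\lambda_{\min}\sum_jS_j$ and $\delta_n=n^{d/(2r)-1}$. In case (B), put $S_\circ=0$ and $\delta_n=q_n/n$. For any $S\succeq S_\circ$, write $A_S=n\mathcal I+S$ and $\nu_S=\tr(A_S^{-1}n\mathcal I)$. In both cases
\[
 \sup_x\tr\{\Psi_n(x)'A_S^{-1}\Psi_n(x)\}\leq C\delta_n,\qquad \delta_n\leq n^{-c}.
\]

I use the matrix Bernstein inequality in the following form \citep[Theorem~7.3.1]{tropp2015}. If independent centered symmetric matrices have norm at most $L$ and total variance at most $V$, their sum has norm above $x\geq|V|^{1/2}+L/3$ with probability at most $8(\tr V/|V|)\exp\{-x^2/(2|V|+2Lx/3)\}$. Apply it to the centered versions of $A_{S_\circ}^{-1/2}\Psi_iW_i\Psi_i'A_{S_\circ}^{-1/2}$, with $L=C\delta_n$ and $V=C\delta_nA_{S_\circ}^{-1/2}n\mathcal IA_{S_\circ}^{-1/2}$. Here $|V|=C\delta_n$ and $\tr V/|V|\leq Cn\delta_n$. The same argument applies with $I_i$ in place of $W_i$. Thus, simultaneously for all $S\succeq S_\circ$,
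\begin{equation}\label{eq:gram}
 \{1-o_p(1)\}A_S\preceq N+S\preceq\{1+o_p(1)\}A_S,\qquad N\in\{N_0,N_X\}.
\end{equation}

\begin{lemma}[Decomposition of the score]\label{l:score}
Fix $\epsilon\in(0,1/2)$. Let $\mathcal S$ be a deterministic family of $|\mathcal S|=O((\log n)^M)$ matrices $S\succeq S_\circ$. The following hold uniformly over $S\in\mathcal S$.
\begin{enumerate}
\item[(i)] Let $\zeta_i=\zeta_n(D_i,X_i)$ be uniformly bounded, and put $G=\sum_i(\Psi_i\zeta_i-E[\Psi_i\zeta_i])$. Then $G'A_S^{-1}G\leq C\nu_S+O_p(|\mathcal S|)$. For $\zeta_i=\xi_i$, the constant $C$ can be taken to be $1+\epsilon$.
\item[(ii)] There are vectors $w_i$ and $\tilde a$ such that $\sum_i\Psi_i\xi_i=\sum_i\Psi_iw_i+S\tilde a$, $\max_i|w_i|=o_p(1)$, and
\[
 \sum_iw_i'W_i^{-1}w_i+\tilde a'S\tilde a\leq(1+2\epsilon)\nu_S+O_p(|\mathcal S|).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The vector $A_S^{-1/2}G$ is a sum of i.i.d.\ centered vectors with squared norm at most $C\delta_n$. Its covariance $\Sigma$ is at most $CA_S^{-1/2}n\mathcal IA_S^{-1/2}$, and equals $A_S^{-1/2}n\mathcal IA_S^{-1/2}$ when $\zeta_i=\xi_i$. Hence $G'A_S^{-1}G$ has mean $\tr\Sigma$ and variance at most $2\tr\Sigma^2+C\delta_n\tr\Sigma\leq C\nu_S$. It follows that
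\[
 \sum_{S\in\mathcal S}(G'A_S^{-1}G-\tr\Sigma)^2/\nu_S=O_p(|\mathcal S|).
\]
Each deviation is therefore at most $\epsilon\nu_S+O_p(|\mathcal S|)$.

(ii) Put $A=N_X+S$ and $P_{il}=\Psi_i'A^{-1}\Psi_l$, and define
\[
 a_1=A^{-1}\sum_i\Psi_i\xi_i,\qquad z_i=(W_i-I_i)\sum_{l\neq i}P_{il}\xi_l,\qquad a_2=A^{-1}\sum_i\Psi_iz_i.
\]
The $z_i$ vanish for logit. For probit they correct for the dependence of $W_i$ on $D_i$. Take $\tilde a=a_1-a_2$ and $w_i=z_i+I_i\Psi_i'\tilde a$. Then $\sum_i\Psi_iw_i+S\tilde a=\sum_i\Psi_iz_i+A\tilde a=\sum_i\Psi_i\xi_i$, and
\begin{equation}\label{eq:w}
 w_i=W_i\Psi_i'a_1-(W_i-I_i)P_{ii}\xi_i-I_i\Psi_i'a_2.
\end{equation}

Condition on covariates for which $N_X+S_\circ\succeq A_{S_\circ}/2$. Then $\sum_l|P_{il}|^2\leq C\tr P_{ii}\leq C\delta_n$. By Burkholder's inequality, the conditional $L^p$ norm of $\Psi_i'a_1$ is at most $C_p\delta_n^{1/2}$ for each fixed $p\geq2$. In
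\[
 \Psi_i'a_2=\sum_{k\neq l}P_{ik}(W_k-I_k)P_{kl}\xi_l,
\]
each summand has mean zero given either $D_k$ or $D_l$. Two applications of the same inequality bound its $L^p$ norm by $C_p(\sum_{k,l}|P_{ik}|^2|P_{kl}|^2)^{1/2}\leq C_p\delta_n$. A union bound over $i$ and $S$, with $p$ large, gives $\max_i|w_i|=o_p(1)$.

The same degeneracy shows that $\sum_i|P_{ii}|^2+a_2'Aa_2$ has conditional mean at most $C\delta_n\sum_i\tr(\Psi_i'A_S^{-1}\Psi_i)$. This bound has expectation at most $C\delta_n\nu_S$. Since $\delta_n|\mathcal S|\to0$, we have $\sum_i|P_{ii}|^2+a_2'Aa_2=o_p(1)\nu_S$ uniformly over $\mathcal S$. This controls the contribution of $a_2$ and of the last two terms in \eqref{eq:w} to the quadratic form in (ii). The leading terms contribute $a_1'(N_0+S)a_1$. By \eqref{eq:gram}, this is $\{1+o_p(1)\}G'A_S^{-1}G$ with $\zeta_i=\xi_i$. Part (i) and the triangle inequality complete the proof.
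\end{proof}

In case (A), let $\mathcal G$ be the grid of vectors with coordinates $\lambda_{\min}(1+\epsilon)^k$, $k=0,1,\ldots$, up to the first value above $\lambda_{\max}$. For $\lambda\in\mathcal G$, define the matrix $\tilde S(\lambda)$ by
\[
 b'\tilde S(\lambda)b=\min_{x\in\mathbb R}\{(b+xa^*)'S(\lambda)(b+xa^*)+x^2R_n\},
\]
and let $\mathcal S=\{\tilde S(\lambda):\lambda\in\mathcal G\}$. We have $\tilde S(\lambda)\succeq S_\circ$, because
\[
 b'S_\circ b\leq2(b+xa^*)'S_\circ(b+xa^*)+2x^2a^{*\prime}S_\circ a^*
\]
and $2a^{*\prime}S_\circ a^*\leq R_n$ by \eqref{eq:oracle}. The difference $S(\lambda)-\tilde S(\lambda)$ has rank at most one. Now let $\lambda$ be arbitrary, let $\lambda'\leq\lambda$ be the nearest grid point below it, and put $\tilde S=\tilde S(\lambda')$. Taking $x=1$ gives
\begin{equation}\label{eq:tilde}
 (a-a^*)'\tilde S(a-a^*)\leq a'S(\lambda)a+R_n,\qquad \nu_{\tilde S}\leq(1+\epsilon)\nu(\lambda)+1.
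\end{equation}
In case (B), let $\mathcal S=\{0\}$ and $\tilde S=0$, so that $\nu_{\tilde S}=q_n\leq R_n$. In both cases $|\mathcal S|=O(R_n)$.

\begin{lemma}[Global lower bound]\label{l:dev}
For fixed $\epsilon\in(0,1/2)$, uniformly in $a\in\mathbb R^{q_n}$ and $\lambda$,
\begin{equation}\label{eq:dev}
 \Dev(a)+a'S(\lambda)a\geq c\epsilon\{\mathcal H(a)+a'S(\lambda)a\}-(1+C\epsilon)\nu(\lambda)-O_p(R_n).
\end{equation}
In case (B), moreover, $\Dev(a)\geq c\mathcal H(a)-O_p(R_n)$. In both cases, with probability tending to one, $\hat a_\lambda$ exists and is unique for every $\lambda$, and the observed information satisfies
\begin{equation}\label{eq:floor}
 \hat N_\lambda+S(\lambda)\succeq cI.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal B_i(y)=\mathcal L(D_i,\eta_0(X_i))+\xi_i'y-\mathcal L(D_i,\eta_0(X_i)+y)$. This function is convex and equals $y'W_iy/2+O(|y|^3)$. Hence $\mathcal B_i(y)\geq c\min(|y|^2,|y|)$. For small $|w|$, the maximum of $w'y-(1-\epsilon)\mathcal B_i(y)$ is therefore attained at some $|y|\leq C|w|$. It follows that, for all $y$,
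\begin{equation}\label{eq:fenchel}
 2w'y\leq2(1-\epsilon)\mathcal B_i(y)+\frac{1+C|w|}{1-\epsilon}\,w'W_i^{-1}w.
\end{equation}
With $b=a-a^*$ and $\tilde S\in\mathcal S$, Lemma~\ref{l:score}(ii) gives the identity
\[
 \Dev(a)=2\sum_i\{\mathcal B_i(\Delta_i(a))-w_i'\Delta_i(a)\}-2\tilde a'\tilde Sb-2\sum_i(\xi_i-w_i)'\Delta_i^*.
\]
Apply \eqref{eq:fenchel} to the first sum. For the other terms, use \eqref{eq:star} and
\[
 2\tilde a'\tilde Sb\leq(1-\epsilon)b'\tilde Sb+\frac{\tilde a'\tilde S\tilde a}{1-\epsilon},\qquad
 2|w_i'\Delta_i^*|\leq\epsilon w_i'W_i^{-1}w_i+\frac C\epsilon|\Delta_i^*|^2.
\]
The result is
\[
 \Dev(a)+(1-\epsilon)b'\tilde Sb\geq c\epsilon\mathcal H(a)-(1+C\epsilon)\nu_{\tilde S}-O_p(R_n).
\]
Both lower bounds follow, by \eqref{eq:tilde} in case (A) and by $\tilde S=0$ in case (B).

By \eqref{eq:gram}, $N_0+S(\lambda)\succ0$. The penalized objective is thus strictly convex, and it is coercive by \eqref{eq:dev}. So $\hat a_\lambda$ exists, is unique, and is smooth in $\lambda$. Since $\Dev(0)\leq Cn$ and $\nu(\lambda)\leq Cn\delta_n$, \eqref{eq:dev} gives $\mathcal H(\hat a_\lambda)\leq Cn$. Outside an arbitrarily small fixed fraction of the sample, the fitted indices are therefore bounded and their information is bounded below.

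For $b_0\in\ker S(\lambda)$, we have $\sum_i|\Psi_i'b_0|^2\geq cn|b_0|^2$ and $\max_i|\Psi_i'b_0|\leq C|b_0|$. Discarding a small enough fraction of the sample leaves $b_0'\hat N_\lambda b_0\geq cn|b_0|^2$. For $b_1$ orthogonal to the kernel, \eqref{eq:gram} gives $b_1'\hat N_\lambda b_1\leq Cb_1'N_0b_1\leq Cn\,b_1'S(\lambda)b_1$. So for $b=b_0+b_1$,
\[
 |b_0|^2\leq C\{n^{-1}b'\hat N_\lambda b+b'S(\lambda)b\},\qquad |b_1|^2\leq Cb'S(\lambda)b,
\]
which proves \eqref{eq:floor}.
\end{proof}

\subsection{The selected smoothing parameters}

The aim in both cases is the bound
\begin{equation}\label{eq:key}
 \mathcal H(\hat a)+\hat a'S(\hat\lambda)\hat a+\nu(\hat\lambda)=O_p(R_n).
\end{equation}
Write $\hat b=\hat a-a^*$.

\begin{lemma}\label{l:sup}
If \eqref{eq:key} holds, then $|\hat b|+\|\Psi_n'\hat b\|_n=O_p(\rho_n)$ and $\|\hat\eta-\eta_0\|_\infty=O_p(e_n)=o_p(1)$.
\end{lemma}

\begin{proof}
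In case (A), let $S$ be the entrywise minimum of $S(\hat\lambda)$ and $S(\lambda^*)$ in a common eigenbasis of the $S_j$. Then
\[
 (nI+S)^{-1}\preceq\{nI+S(\hat\lambda)\}^{-1}+\{nI+S(\lambda^*)\}^{-1}.
\]
In case (B), let $S=0$. In both cases $S\succeq S_\circ$ and $\hat b'S\hat b=O_p(R_n)$. Put $x=\|\Psi_n'\hat b\|_\infty$. By \eqref{eq:lev} in case (A), and by $|\Psi_n|^2\leq Cq_n$ in case (B),
\[
 x^2\leq O_p(\min(q_n,R_n)/n)\,\hat b'A_S\hat b.
\]
By \eqref{eq:key} and \eqref{eq:star}, $\sum_i\min(|\Psi_i'\hat b|^2,|\Psi_i'\hat b|)=O_p(R_n)$. Hence $\sum_i|\Psi_i'\hat b|^2\leq(1+x)O_p(R_n)$, and \eqref{eq:gram} gives the same bound for $\hat b'A_S\hat b$. Thus $x^2\leq(1+x)O_p(\min(q_n,R_n)\rho_n^2)$. Since $R_n\rho_n^2\to0$, we obtain $x=o_p(1)$, and the claims follow.
\end{proof}

\begin{prop}[Oracle inequality for Laplace REML]\label{p:A}
In case (A), \eqref{eq:key} holds.
\end{prop}

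\begin{proof}
Add to $\mathcal C$ the constant that turns its likelihood term into $\Dev(\hat a_\lambda)$. Write $\mathcal H_\lambda=\mathcal H(\hat a_\lambda)$.

\emph{Dependence of the Hessian on the fit.} Put $A=N_0+S(\lambda)$, and let $x_k$ be the eigenvalues of $A^{-1/2}\{\hat N_\lambda+S(\lambda)\}A^{-1/2}$. By \eqref{eq:gram} and \eqref{eq:floor}, $x_k\geq c/n$. Since $W$ is bounded and Lipschitz,
\[
 \hat N_\lambda\succeq N_0-C\sum_i\min\{1,|\Delta_i(\hat a_\lambda)|\}\Psi_i\Psi_i'.
\]
Weyl's inequality, \eqref{eq:lev}, \eqref{eq:gram}, and Cauchy--Schwarz give
\[
 \sum_k(1-x_k)_+\leq C\frac{\nu(\lambda)}n\sum_i\min\{1,|\Delta_i(\hat a_\lambda)|\}
 \leq C\{\delta_n\nu(\lambda)\mathcal H_\lambda\}^{1/2}.
\]
For $x\geq c/n$, $\log x\geq-C(1-x)_+\log n$. As $\delta_n^{1/2}\log n\to0$,
\begin{equation}\label{eq:det1}
 \log\det\{\hat N_\lambda+S(\lambda)\}\geq\log\det\{N_0+S(\lambda)\}-o(1)\{\nu(\lambda)+\mathcal H_\lambda\}.
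\end{equation}

\emph{Sampling error in the determinant.} For $\lambda\in\mathcal G$, let $\mathcal E=A_{S(\lambda)}^{-1/2}(N_0-n\mathcal I)A_{S(\lambda)}^{-1/2}$. Independence gives $E[(\tr\mathcal E)^2+\tr(\mathcal E^2)]\leq C\delta_n\nu(\lambda)$. By \eqref{eq:gram}, $|\mathcal E|\leq1/2$. Since $\nu(\lambda)\geq1$ and $\delta_n|\mathcal G|\to0$, uniformly on the grid
\[
 \log\det(I+\mathcal E)\geq\tr\mathcal E-\tr(\mathcal E^2)=-o_p(1)\nu(\lambda).
\]
The first expression in \eqref{eq:schur} is nonincreasing in $S$. Passing to the nearest grid point above $\lambda$ and using \eqref{eq:gap}, we obtain, for all $\lambda$,
\begin{equation}\label{eq:det2}
 \log\det\{N_0+S(\lambda)\}-\log\pdet S(\lambda)\geq\frac{1+c_0-o_p(1)}{1+\epsilon}\,\nu(\lambda).
\end{equation}

\emph{Comparison with the oracle.} Fix $\epsilon$ so small that $(1+c_0)/(1+\epsilon)>1+C\epsilon$, with $C$ from \eqref{eq:dev}. Combining \eqref{eq:dev}, \eqref{eq:det1}, and \eqref{eq:det2} gives
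\[
 \mathcal C(\lambda)\geq c\{\mathcal H_\lambda+\hat a_\lambda'S(\lambda)\hat a_\lambda+\nu(\lambda)\}-O_p(R_n)\qquad\text{for all }\lambda.
\]
On the other hand, concavity of $\log\det$ gives
\[
 \mathcal C(\lambda^*)\leq\Dev(a^*)+a^{*\prime}S(\lambda^*)a^*+\Omega(\lambda^*)+\tr(A_{S(\lambda^*)}^{-1}\hat N_{\lambda^*}).
\]
The trace is at most $C\nu(\lambda^*)\leq C\Omega(\lambda^*)$ by Lemma~\ref{l:spec}. Thus $\mathcal C(\hat\lambda)\leq\mathcal C(\lambda^*)\leq O_p(R_n)$ by \eqref{eq:oracle} and \eqref{eq:star}.
\end{proof}

\begin{prop}[Stationary points without compactness]\label{p:B}
In case (B), \eqref{eq:key} holds, and $\hat\lambda_j=O_p(q_n)$ in every curved direction.
\end{prop}

\begin{proof}
Write $S=S(\hat\lambda)$ and $A=\hat N+S$, and let $S^+$ be the Moore--Penrose inverse. Put $\pi_j=\hat\lambda_j\hat a'S_j\hat a$ and $t_j=\min(1,n/\hat\lambda_j)$. Let $n_b\leq\mathcal H(\hat a)$ be the number of observations with $|\Delta_i(\hat a)|>1$. If $\hat\lambda_j>\lambda_{\min}$, stationarity gives
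\begin{equation}\label{eq:kkt}
 \pi_j\leq\hat\lambda_j\tr\{(S^+-A^{-1})S_j\}+|\Theta_j|,
\end{equation}
where $\Theta_j=\tr(A^{-1}\partial\hat N_\lambda/\partial\log\lambda_j)$ for Laplace REML and $\Theta_j=0$ for fREML.

On the range of $S$, $S^+-A^{-1}$ is bounded above by both $S^+$ and $S^+\hat NS^+$. Also $\hat N\preceq CnI$ by \eqref{eq:gram}. Since the penalties commute, the first term in \eqref{eq:kkt} is at most $Cq_nt_j$, as in \citet[Lemma~A.3]{kim2026}.

\emph{The Laplace term.} The derivative of $\hat a_\lambda$ in $\log\lambda_j$ is $\dot a=-A^{-1}Sx$, where $x=\hat\lambda_jS^+S_j\hat a$. The vector $-\dot a$ minimizes $(z-x)'S(z-x)+z'\hat Nz$. Comparing with $z=0$ and $z=x$ gives
\[
 \dot a'\hat N\dot a\leq\min(x'Sx,Cn|x|^2)\leq Ct_j\pi_j.
\]
Let $\partial W[y]$ be the derivative of $W$ in direction $y$. At every index value and for every $V\succeq0$,
\begin{equation}\label{eq:third}
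 |\tr(V\partial W[y])|^2\leq C(\log n)\tr V\,\{\tr(VW)+n^{-2}\tr V\}\,y'Wy.
\end{equation}
For logit, $\partial W$ is a third central moment, so $|z'\partial W[y]z|^2\leq C|z|^2(z'Wz)(y'Wy)$. This is a self-concordance bound of the kind used by \citet{bach2010}. Summing over the eigenvectors of $V$ and applying Cauchy--Schwarz gives \eqref{eq:third}. For probit, $W\in(0,1)$, and the Mills ratio expansion gives $(\partial W)^2\leq CW^2\log(e/W)\leq C(\log n)W(W+n^{-2})$.

Next, $A\succeq2c_1nI-C\sum\Psi_i\Psi_i'$ for some $c_1>0$, where the sum is over the $n_b$ observations above. The subtracted matrix has trace at most $Cq_nn_b$. Hence at most $Cq_nn_b/n$ eigenvalues of $A$ lie below $c_1n$. Split $A^{-1}=V_1+V_2$ spectrally, with $V_2$ corresponding to these eigenvalues. Then $\tr(\Psi_i'V_1\Psi_i)\leq Cq_n/n$. By \eqref{eq:floor}, $\tr(\Psi_i'V_2\Psi_i)\leq Cq_n$. Also $\tr(V_2\hat N)\leq\operatorname{rank}V_2\leq Cq_nn_b/n$. Apply \eqref{eq:third} to each part with $y=\Psi_i'\dot a$, and sum over $i$ by Cauchy--Schwarz. This yields
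\[
 \Theta_j^2\leq C\epsilon_n(1+n_b)t_j\pi_j,\qquad \epsilon_n=q_n^2\log n/n\to0.
\]
For either criterion, \eqref{eq:kkt} therefore implies
\begin{equation}\label{eq:pi}
 \pi_j\leq Ct_j(q_n+\epsilon_nn_b)\qquad\text{whenever }\hat\lambda_j>\lambda_{\min}.
\end{equation}

\emph{Consistency.} Since $n_b\leq n$, \eqref{eq:pi} gives $\hat\lambda_j(\hat a'S_j\hat a)^{1/2}=o(n)$ for these $j$. Convexity and the first-order condition give
\[
 \Dev(\hat a)-\Dev(a^*)\leq2\sum_j\hat\lambda_j\hat a'S_j(a^*-\hat a)\leq o(n),
\]
because a coordinate at $\lambda_{\min}$ contributes at most $\lambda_{\min}a^{*\prime}S_ja^*/2$. By Lemma~\ref{l:dev}, $\mathcal H(\hat a)=o_p(n)$, so $P_n|\Psi_n'\hat b|=o_p(1)$.

Apply symmetrization and contraction to the absolute value of each coordinate of $\Psi_n'b$. Its sample and population means differ by at most $|b|O_p(\sqrt{q_n/n})$, uniformly in $b$. Moreover, $|b|^2\leq C\|\Psi_n'b\|_\infty\|\Psi_n'b\|_1$ gives $|b|\leq C\sqrt{q_n}\|\Psi_n'b\|_1$. As $q_n/\sqrt n\to0$, it follows that $\|\hat\eta-\eta_0\|_1=o_p(1)$.

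\emph{The rate.} Let $\Lambda$ be the largest $\hat\lambda_j$ over curved directions, or zero if there are none. By \eqref{eq:curv} and \eqref{eq:pi}, $\Lambda\leq C(q_n+\epsilon_nn_b)$. Comparing the penalized objective at $\hat a$ and $a^*$ and using Lemma~\ref{l:dev},
\[
 c\mathcal H(\hat a)+\hat a'S\hat a\leq C\Lambda+O_p(R_n)\leq C\epsilon_n\mathcal H(\hat a)+O_p(R_n).
\]
Since $\nu(\hat\lambda)\leq q_n$, this proves \eqref{eq:key}. Lemma~\ref{l:sup} then gives $n_b=0$ with probability tending to one, so $\Lambda=O_p(q_n)$.
\end{proof}

\subsection{Two-step estimation and inference}

The next lemma collects the second-stage arguments of \citet[Theorem~A.1, Proposition~A.3, and Lemma~A.4]{kim2026}. I include the proof to show that the first stage enters only through $\rho_n$ and $e_n$. Write $\Delta_i=\Delta_i(\hat a)$.

\begin{lemma}\label{l:second}
Suppose Assumptions~\ref{a:samp}, \ref{a:first}, and \ref{a:second} hold, $\|\hat\eta-\eta_0\|_n=O_p(\rho_n)$, and $\|\hat\eta-\eta_0\|_\infty=O_p(e_n)$. Then $\hat Q\to_pQ$,
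\[
 \sqrt n\,\hat Q(\hat\beta-\beta_0)=\frac1{\sqrt n}\sum_i(T_iU_i\varepsilon_i-h_i\Delta_i)+o_p(1),
\]
and $\|\hat h-h\|_n+\|T(\hat U\hat\varepsilon-U\varepsilon)\|_n=o_p(1)$.
\end{lemma}

\begin{proof}
All sums in this proof run over selected observations. Scale the B-splines by $\kappa_n^{1/2}$. Let $B$ and $\hat B$ be the design matrices at $g_i$ and $\hat g_i$, and let $\hat P$ project on the columns of $\hat B$. By the density bounds and Bernstein's inequalities, $B'B/n$ has eigenvalues between $c$ and $C$, and each knot cell contains at most $Cn/\kappa_n$ of the $g_i$. Since $J_n\max_i|\hat g_i-g_i|=o_p(1)$, each $\hat g_i$ lies in or next to the cell of $g_i$.

Hence $\hat B-B$ has a bounded number of nonzero entries per row and at most $Cn/\kappa_n$ per column. The entries in row $i$ are at most $CJ_n\kappa_n^{1/2}|\hat g_i-g_i|$. Cauchy--Schwarz gives
\[
 n^{-1/2}|\hat B-B|=O_p(J_ne_n),\qquad n^{-1}|(\hat B-B)'U|=O_p(J_n\rho_n).
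\]
Also $n^{-1}|B'U|=O_p(\sqrt{\kappa_n/n})$, because $E[U_i\mid g_i,T_i=1]=0$. The identity $\hat U-U=(I-\hat P)\Pi(g)-\hat PU$ and the conditions on $\Pi$ now give $\|\hat U-U\|_n=O_p(\bar c_n)$. In particular, $\hat Q\to_pQ$. The matrix $\hat B'\hat B/n$ is well conditioned and banded on the knot lattice, so the entries of its inverse decay exponentially \citep{demko1984}. Thus $\hat P$ has bounded absolute row sums and $\max_i|\hat U_i|=O_p(1)$.

Since $\hat U$ is orthogonal to $\mu_n(\hat g)$,
\[
 \hat Q(\hat\beta-\beta_0)=P_nT_i\hat U_i\{\varepsilon_i+\mu_0(g_i)-\mu_n(\hat g_i)\}.
\]
Taylor expansion writes $\mu_0(g_i)-\mu_n(\hat g_i)$ as
\[
 (\mu_0-\mu_n)(g_i)-\nabla\mu_0(g_i)'\dot g(\eta_0(X_i))\Delta_i+O\{\alpha_{1n}|\Delta_i|+(1+\alpha_{2n})|\Delta_i|^2\}.
\]
The first term contributes $O_p(\alpha_{0n}/\sqrt n+\bar c_n\alpha_{0n})$, and the last contributes $O_p(\alpha_{1n}\rho_n+(1+\alpha_{2n})\rho_n^2)$. Replacing $\hat U_i$ by $U_i$ in the middle term costs $O_p(\bar c_n\rho_n)$. In the term with $\varepsilon_i$, the same replacement costs $O_p(\bar c_n/\sqrt n)$, by Chebyshev's inequality conditional on all $(D_i,X_i)$. Each of these is $o_p(n^{-1/2})$, which proves the expansion.

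In particular $\hat\beta-\beta_0=O_p(\rho_n)$. The normal equations then show that the spline coefficients of $\hat\mu-\mu_n$ have norm $O_p(\sqrt{\kappa_n/n}+\rho_n+\alpha_{0n})$. By local support, the empirical norm of $\nabla(\hat\mu-\mu_n)(\hat g_i)$ is at most $CJ_n$ times this, which is $o_p(1)$. The remaining claims follow from $\alpha_{1n}\to0$, the bounds on $\hat U$, and the bounded conditional variance of $\varepsilon_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{p:A} and \ref{p:B} and Lemma~\ref{l:sup} give the rates in (i). In a curved direction, \eqref{eq:curv} gives $\hat a'S_j\hat a\geq c$, so $\hat\lambda_j=O_p(R_n)$.

\emph{The expansion.} Treat one row of $h_i$ and $v_n$ at a time. Put $\zeta_i=h_i-v_n(X_i)W_i$, which is bounded. The first-order condition for $\hat a$ implies $\sum_iv_n(X_i)\xi(D_i,\hat\eta(X_i))=\gamma_n'S(\hat\lambda)\hat a$. Since $\xi(D_i,\hat\eta(X_i))=\xi_i-W_i\Delta_i+O(|\Delta_i|^2)$,
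\[
 \sum_ih_i\Delta_i=\sum_iv_n(X_i)\xi_i-\gamma_n'S(\hat\lambda)\hat a+\sum_i\zeta_i\Delta_i+O_p(R_n).
\]
Let $G=\sum_i(\Psi_i\zeta_i'-E[\Psi_i\zeta_i'])$, and let $P_X$ be the law of $X_i$. By the definition of $v^*$,
\[
 \sum_i\zeta_i\Delta_i=G'\hat b+\sum_i(\zeta_i\Delta_i^*-E[\zeta_i\Delta_i^*])+n\int(v^*-v_n)I_0(\hat\eta-\eta_0)\,dP_X.
\]
Take the $\tilde S\in\mathcal S$ associated with $\hat\lambda$. By part (i) and \eqref{eq:tilde}, $\nu_{\tilde S}+\hat b'A_{\tilde S}\hat b=O_p(R_n)$. Lemma~\ref{l:score}(i) and Cauchy--Schwarz then give $G'\hat b=O_p(R_n)$. The second term is $O_p(R_n^{1/2})$, and the third is $O_p(n\omega_{vn}\rho_n)$. If $v_n$ is the projection, $\hat\eta$ can be replaced by $\Psi_n'a^*$ in the third term, which is then $O(n\omega_{vn}\omega_{2n})$. Finally, $\sum_i(v_n-v^*)(X_i)\xi_i=O_p(\sqrt n\,\omega_{vn})$. Therefore
\begin{equation}\label{eq:drift}
 \frac1{\sqrt n}\sum_ih_i\Delta_i=\frac1{\sqrt n}\sum_i\chi_i-\frac1{\sqrt n}\sum_j\hat\lambda_j\gamma_n'S_j\hat a+o_p(1).
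\end{equation}

By Cauchy--Schwarz and part (i), $n^{-1/2}\hat\lambda_j|\gamma_n'S_j\hat a|\leq\tau_n\hat\lambda_j^{1/2}O_p(\rho_n)$. In a curved direction this is $O_p(\sqrt n\,\tau_n\rho_n^2)=o_p(1)$. With Lemma~\ref{l:second}, this proves (ii). Under either condition in (iii),
\begin{equation}\label{eq:cap}
 \tau_n^2\rho_n^2\max_j\hat\lambda_j=o_p(1),
\end{equation}
so $\mathcal P_n=o_p(1)$. The central limit theorem gives the normal limit. The two parts of the influence function are uncorrelated because $\chi_i$ depends only on $(D_i,X_i)$.

\emph{The variance estimator.} Let $\hat W_i$ be the weights in $\hat N$. If Fisher weights are used, replace $W_i$ by $I_i$ here and in $\zeta_i$. By uniform consistency, $\max_i|\hat W_i-W_i|=o_p(1)$. Hence $A=\hat N+S(\hat\lambda)$ dominates both $cA_{S_\circ}$ and $c\sum_i\Psi_i\Psi_i'$. We have
\[
 A(\hat\gamma-\gamma_n)=G+nE[\Psi_i\zeta_i']+\sum_i\Psi_i\{\hat h_i-h_i-v_n(X_i)(\hat W_i-W_i)\}'-S(\hat\lambda)\gamma_n.
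\]
In the norm $|A^{-1/2}\cdot|$, the first three terms are $O_p(\sqrt{n\delta_n})$, $O(\sqrt n\,\omega_{vn})$, and $o_p(\sqrt n)$. The last is at most $C\tau_n\max_j\hat\lambda_j^{1/2}$, which is $o_p(\sqrt n)$ by \eqref{eq:cap}. Thus $\|\hat\gamma'\Psi_n-v^*\|_n=o_p(1)$. The fitted scores are uniformly consistent. With Lemma~\ref{l:second}, this gives $\|\hat\psi-(TU\varepsilon-\chi)\|_n=o_p(1)$. The law of large numbers then yields $\hat{\mathcal V}\to_p\mathcal V$.
\end{proof}

\subsection{Unknown smoothness and flat directions}

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
Let $f$ be a $C^s$ component, with $0<s\leq r$, and let $1\leq L\leq Cm_n$. Extend $f$ beyond the cube and convolve it with a smooth kernel of order $r$ and bandwidth $1/L$. The result is within $CL^{-s}$ of $f$ and has $r$th derivatives bounded by $CL^{r-s}$. Next apply a spline quasi-interpolant along each axis, or the natural cubic interpolant for natural splines. These operators are bounded in the supremum norm, have error at most $Cm_n^{-r}$ times the supremum of the $r$th derivative, and increase that supremum by at most a constant factor \citep{deboor2001}. After centering, we obtain a sieve component $f_L$ with
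\[
 \|f_L-f\|_\infty\leq CL^{-s},\qquad \max_l\|\partial_l^rf_L\|_\infty\leq CL^{r-s}.
\]

Since $t\leq r$, the condition $st>rd/2$ implies $d<2s\leq2r$. Construct $a^*$ with $L=n^{1/(2s+d)}$, and put $\lambda_j^*=\max(\lambda_{\min},nL^{-2r})$. The bounds on $s$ give $1\leq nL^{-2r}\leq n^{d/(2r+d)}$, so $\lambda^*$ is admissible and $\lambda_j^*\asymp nL^{-2r}$. By \eqref{eq:gap}, \eqref{eq:oracle} holds with $R_n=Cn^{d/(2s+d)}=o(\sqrt n)$. This gives the stated $\rho_n$ and $e_n$.

Construct $v_n$ in the same way, with $t$ in place of $s$ and resolution $\rho_n^{-1/r}\leq CL$. Then $\omega_{vn}=O(\rho_n^{t/r})$ and $\tau_n=O(\rho_n^{t/r-1})$. Assumption~\ref{a:rep} holds if $\sqrt n\,\rho_n^{1+t/r}\to0$, which is equivalent to $st>rd/2$. Finally, if $\lambda_{\max}\asymp n^{d/(2r+d)}$, then $\lambda_{\max}\leq CR_n$ and $\tau_n^2\rho_n^2\lambda_{\max}\leq C(\sqrt n\,\tau_n\rho_n^2)^2\to0$. Apply Theorem~\ref{thm:main}.
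\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
\emph{The model.} Let $C$ be uniform on $[0,1]$ and let $Z$ be an independent Bernoulli$(1/2)$ variable. With $\varphi(x)=(x+x^2)/2$, take the logit index $\eta_0(c,0)=c$ and $\eta_0(c,1)=\varphi^{-1}(c)$. Let $g_0=\eta_0$, let $\mu_0$ be the identity, and let $\varepsilon_i$ be independent standard normal. Fit one cubic spline in each cell, with $r=2$ and $m_n\asymp n^{1/5}$. The direction in cell $0$ is flat and the one in cell $1$ is curved.

Given selection, $g_i$ has a smooth positive density on $[0,1]$, and $\Pi$ is smooth, with $Z$-coordinate $(1+2g)/(3+2g)$. If $b_1C+b_2Z$ is a function of $g$, then $b_1g=b_1\varphi(g)+b_2$ on $[0,1]$, so $b_1=b_2=0$. Hence $Q\succ0$. The representer is $v^*=(1+e^{\eta_0})U$, which is smooth in each cell. Its $Z$-coordinate in cell $0$ is $-(1+e^c)(1+2c)/(3+2c)$, which is not affine. The assumptions hold in both cases with $R_n\asymp q_n\asymp n^{1/5}$, $\tau_n=O(1)$, and $J_n\asymp n^{1/8}$.

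\emph{The criterion.} The criterion is a sum over cells, so consider cell $0$ alone. Choose coordinates in which $\mathcal I=I$ and the penalty is diagonal. Its positive eigenvalues $\sigma_1\leq\sigma_2\leq\cdots$ satisfy $\sigma_k\asymp k^4$. Let $y_k$ be the corresponding coordinates of $n^{-1/2}\sum_i\Psi_i\xi_i$, and let $\gamma_{nk}$ be those of the $Z$-column of $\gamma_n$. Put $\theta=n/\lambda$ and $\varpi_k=\theta/(\theta+\sigma_k)$.

The true index lies in the unpenalized space, so the deviance of the fit is nonpositive for every $\lambda$. Lemma~\ref{l:dev} and the proof of Lemma~\ref{l:sup} show that, uniformly in $\lambda$, the coefficient error is $O_p(\sqrt{q_n/n})$ and the uniform error is $O_p(q_n/\sqrt n)$. At indices this close to the truth, the average Hessian of the negative log likelihood is $I+O_p(q_n/\sqrt n)$. Since $q_n^2/\sqrt n\to0$, the criterion equals a term free of $\lambda$ plus $\Xi(\theta)+o_p(1)$, uniformly, where
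\[
 \Xi(\theta)=\sum_k\{-\log(1-\varpi_k)-y_k^2\varpi_k\}\geq\sum_k\{\varpi_k^2/2-(y_k^2-1)\varpi_k\}.
\]
Linearizing the first-order condition in the same way shows that the $Z$-coordinate of $\mathcal P_n$ is $\sum_k\gamma_{nk}(1-\varpi_k)y_k+o_p(1)$, evaluated at the selected value $\hat\theta$.

\emph{A boundary event.} Let $E_n$ be the event that $\sum_{l\leq k}(y_l^2-1)\leq\epsilon k-1/2$ for all $k$. On $E_n$, summation by parts gives $\sum_k(y_k^2-1)\varpi_k\leq\epsilon\sum_k\varpi_k-\varpi_1/2$. Because $\sigma_k\asymp k^4$, we have $\sum_k\varpi_k\leq C(\varpi_1+\sum_k\varpi_k^2)$. For small fixed $\epsilon$, it follows that $\Xi(\theta)\geq\varpi_1/4$ for all $\theta$ on $E_n$. At $\lambda_{\max}=n^2$, $\Xi(1/n)\leq C/n$. Hence $\hat\theta\,\mathbf1_{E_n}\to_p0$.

For an infinite sequence of independent standard normal $y_k$, the event has probability $p_*>0$. Indeed, $y_1^2\leq1/2$ with positive probability, and a random walk with negative drift stays nonpositive with positive probability. For each fixed $k_1$, the actual vector $(y_1,\ldots,y_{k_1})$ is asymptotically standard normal by Lindeberg's theorem. The variance calculation in Lemma~\ref{l:score}(i) gives $\operatorname{Var}(\sum_{l\leq k}y_l^2)\leq Ck$. Apply Chebyshev's inequality along a geometric sequence of $k$ with ratio $1+\epsilon/4$, and use the monotonicity of these sums in between. The inequalities defining $E_n$ then hold for all $k>k_1$ except with probability $O(1/k_1)$. Taking $k_1$ large gives $\liminf_nP(E_n)\geq p_*/2$.

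Since $|\sum_k\gamma_{nk}\varpi_ky_k|\leq C\theta(\sum_ky_k^2/\sigma_k^2)^{1/2}=\theta\,O_p(1)$, the $Z$-coordinate of $\mathcal P_n$ equals $\sum_k\gamma_{nk}y_k+o_p(1)$ on $E_n$. This sum is asymptotically normal. Its limiting variance is the squared $I_0$-distance, in cell $0$, from the $Z$-coordinate of $v^*$ to the affine functions, and so is positive. Therefore $\liminf_nP(|\mathcal P_n|>x)>0$ for small $x>0$. The last claim follows from Theorem~\ref{thm:main}(ii).
\end{proof}

\begin{thebibliography}{99}
\bibitem[Ahn and Powell(1993)]{ahn1993} Ahn, H. and J. L. Powell (1993). Semiparametric estimation of censored selection models with a nonparametric selection mechanism. \emph{Journal of Econometrics} 58, 3--29.
\bibitem[Bach(2010)]{bach2010} Bach, F. (2010). Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics} 4, 384--414.
\bibitem[Besov et~al.(1978)]{besov1978} Besov, O. V., V. P. Il'in, and S. M. Nikol'skii (1978). \emph{Integral Representations of Functions and Imbedding Theorems}, Vol.~I. Winston.
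\bibitem[Claeskens et~al.(2009)]{claeskens2009} Claeskens, G., T. Krivobokova, and J. D. Opsomer (2009). Asymptotic properties of penalized spline estimators. \emph{Biometrika} 96, 529--544.
\bibitem[Crainiceanu and Ruppert(2004)]{crainiceanu2004} Crainiceanu, C. M. and D. Ruppert (2004). Likelihood ratio tests in linear mixed models with one variance component. \emph{Journal of the Royal Statistical Society B} 66, 165--185.
\bibitem[Das et~al.(2003)]{das2003} Das, M., W. K. Newey, and F. Vella (2003). Nonparametric estimation of sample selection models. \emph{Review of Economic Studies} 70, 33--58.
\bibitem[de Boor(2001)]{deboor2001} de Boor, C. (2001). \emph{A Practical Guide to Splines}, revised edition. Springer.
\bibitem[Demko et~al.(1984)]{demko1984} Demko, S., W. F. Moss, and P. W. Smith (1984). Decay rates for inverses of band matrices. \emph{Mathematics of Computation} 43, 491--499.
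\bibitem[Hahn and Ridder(2013)]{hahn2013} Hahn, J. and G. Ridder (2013). Asymptotic variance of semiparametric estimators with generated regressors. \emph{Econometrica} 81, 315--340.
\bibitem[Heckman(1979)]{heckman1979} Heckman, J. J. (1979). Sample selection bias as a specification error. \emph{Econometrica} 47, 153--161.
\bibitem[Kauermann et~al.(2009)]{kauermann2009} Kauermann, G., T. Krivobokova, and L. Fahrmeir (2009). Some asymptotic results on generalized penalized spline smoothing. \emph{Journal of the Royal Statistical Society B} 71, 487--503.
\bibitem[Kim(2026)]{kim2026} Kim, D. (2026). Identification and estimation of semiparametric multilayered sample selection models. arXiv:2605.25519.
\bibitem[Kim and Lee(2025)]{kimlee2025} Kim, D. and Y. J. Lee (2025). Point-identifying semiparametric sample selection models with no excluded variable. arXiv:2502.05353.
\bibitem[Krivobokova(2013)]{krivobokova2013} Krivobokova, T. (2013). Smoothing parameter selection in two frameworks for penalized splines. \emph{Journal of the Royal Statistical Society B} 75, 725--741.
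\bibitem[Mammen et~al.(2016)]{mammen2016} Mammen, E., C. Rothe, and M. Schienle (2016). Semiparametric estimation with generated covariates. \emph{Econometric Theory} 32, 1140--1177.
\bibitem[Newey(1994)]{newey1994} Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. \emph{Econometrica} 62, 1349--1382.
\bibitem[Pan and Zhang(2024)]{pan2024} Pan, Z. and Y. Zhang (2024). Locally robust semiparametric estimation of sample selection models without exclusion restrictions. arXiv:2412.01208.
\bibitem[Rousseau and Szab\'o(2017)]{rousseau2017} Rousseau, J. and B. Szab\'o (2017). Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. \emph{Annals of Statistics} 45, 833--865.
\bibitem[Serra and Krivobokova(2017)]{serra2017} Serra, P. and T. Krivobokova (2017). Adaptive empirical Bayesian smoothing splines. \emph{Bayesian Analysis} 12, 219--238.
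\bibitem[Stone(1982)]{stone1982} Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics} 10, 1040--1053.
\bibitem[Szab\'o et~al.(2013)]{szabo2013} Szab\'o, B., A. W. van der Vaart, and J. H. van Zanten (2013). Empirical Bayes scaling of Gaussian priors in the white noise model. \emph{Electronic Journal of Statistics} 7, 991--1018.
\bibitem[Tropp(2015)]{tropp2015} Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning} 8, 1--230.
\bibitem[Wahba(1985)]{wahba1985} Wahba, G. (1985). A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem. \emph{Annals of Statistics} 13, 1378--1402.
\bibitem[Wood et~al.(2016)]{wood2016} Wood, S. N., N. Pya, and B. S\"afken (2016). Smoothing parameter and model selection for general smooth models. \emph{Journal of the American Statistical Association} 111, 1548--1563.
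\end{thebibliography}

\end{document}
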